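# Day-Old Bread: Lower Bounds for Pricing Goods That Go Stale Before They Spoil

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller announces prices for $T$ days, and up to $N$ buyers a day decide when to purchase a storable good. Ashari Ghomi, Borodin and Lev gave an $O((NT)^d dT)$ pricing algorithm for goods that keep their full value for $d$ days and then perish. They asked whether the exponential dependence on $d$ is needed, and proposed studying goods that lose value in several steps. We prove lower bounds for the simplest such good: storage is free, and a stored unit keeps a fraction $\rho=a/b$ of its value until it perishes.

For fixed $d$ and integer values at most $V$, dynamic programming takes $O(Tn^d)$ operations, where $n=\max\{N,bV\}$. With $\rho$ part of the input, we prove that time $n^{d-1-\epsilon}T^{O(1)}$ is attainable for some $d\ge3$ and $\epsilon>0$ if and only if Lampis's pathwidth hypothesis (pw-SETH) is false. With $\rho$ in the input the problem is also strongly NP-hard, XNLP-complete in $d$ for unary numbers, and NP-hard already at $d=2$ for binary values. For every fixed rational $\rho\in(0,1)$ it is W[1]-hard in $d$. These bounds cannot be raised to a constant-factor hardness of approximation unless P = NP: we give a polynomial-time approximation scheme for every decay function and linear storage cost.

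## 1 Introduction

Posting a price is the most common way to allocate a good. When the good can be stored and prices are announced ahead of time, the price of one day competes with those of the days after it. The seller then leads a Stackelberg game in which each buyer responds by choosing when to shop. How hard this game is to solve depends on how the good ages.

For goods that last forever, Berbeglia, Rayaprolu and Vetta [2] compute optimal prices in polynomial time. Ashari Ghomi, Borodin and Lev [1] introduced **perishable** goods, which become worthless after $d$ days, and **degradable** goods, which keep a fraction of their value. For perishable goods they find a short list of candidate prices and run a dynamic program that remembers the last $d-1$ prices. They ask whether a running time exponential in $d$ is necessary. They also propose an extension in which value falls in several steps before it vanishes.

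We study the smallest instance of that extension. A loaf of bread has its full value on the day it is bought. Afterwards it is **stale** and worth a fraction $\rho$ of that value, and after $d$ days it is thrown away. The two endpoints are easy when storage is free. At $\rho=0$ the days are independent, and at $\rho=1$ a polynomial-time algorithm follows from [6]. We show that in between, neither ingredient of the algorithm of [1] can be improved much.

*The memory of $d-1$ prices.* In Section 4 we show that $d-1$ consecutive prices can simulate $d-1$ registers of a nondeterministic program, with almost no loss in capacity. Hence exact pricing is strongly NP-hard, and it is not fixed-parameter tractable in $d$ unless FPT = W[1]. The simulation also locates the exponent. For bounded integer values and $\rho$ in the input, the dynamic program has exponent $d$. Any exponent below $d-1$, for even one $d\ge3$, would improve on the standard $2^{\mathrm{pw}}$ algorithm for 3-SAT on formulas of pathwidth $\mathrm{pw}$. Conversely, such an improvement would lower the pricing exponent for all large $d$.

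*The short list of candidate prices.* In Section 5 we show that the problem is NP-hard at $d=2$, with values in binary and $\rho$ in the input. So no polynomial-size list of candidates can be computed efficiently unless P = NP.

Section 6 shows where these lower bounds stop, by giving a polynomial-time approximation scheme (PTAS) whose exponent does not depend on $d$. None of our lower bounds applies to the purely perishable model of [1]. They answer the question about $d$ for its multi-step extension.

## 2 Related Work

The closest work is [1], whose model and dynamic program we use. It contains no computational lower bounds, and we know of none for its degradable goods.

Our problem is a special case of unit-demand envy-free pricing with unlimited supply. Guruswami et al. [6] showed that the general problem is APX-hard. They also solved in polynomial time the case in which each buyer has one value for all days of an interval, which includes perishable goods with free storage.

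Chawla, Rezvan, Teng and Tzamos [4] consider items that all buyers rank in the same order. They prove strong NP-hardness and give a PTAS. Their hardness proof lets each buyer type have its own valuation vector, whereas our buyers have only a day and a value, and share one decay function. Their PTAS needs a common ranking, or a common partial order of bounded width. Our buyers have no use for days after their own, so they do not share a ranking. Our PTAS borrows from [4] the idea of charging for upgrades separately at distant price scales, and uses the discount-and-round argument of Hartline and Koltun [7]. Van Lent, Golak and Grigoriev [11] study values that decay linearly from one common point. They give an FPTAS for the continuous version and leave its complexity open.

Our grid construction follows the pattern of Grid Tiling with inequalities, due to Marx and Sidiropoulos [9] (see also [5]), and uses standard equal-revenue demand curves. The pw-SETH is due to Lampis [8], who proved equivalences of the kind in Theorem 4.4 for graph and automata problems. The Exponential Time Hypothesis was reported refuted in 2026 (see [10]), and we rely on neither it nor its strong form. Theorem 4.4 is an unconditional equivalence.

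## 3 Model

We use the multi-buyer setting of [1]. The seller announces prices $p_1,\dots,p_T\ge0$. Each day has at most $N$ buyers, listed explicitly, and each wants one unit for that day. There is a storage cost $c\ge0$ and a decay function $1=r(1)\ge r(2)\ge\dots\ge0$. The good has *shelf-life* $d$ if $r(l)=0$ for $l>d$. A buyer of day $t$ with value $v$ has *net value*
$$u(s)=v\,r(t-s+1)-c(t-s)$$
for a unit bought on day $s\le t$. Note that $u$ is non-decreasing in $s$. She selects the latest day maximizing $u(s)-p_s$, and buys if this utility is non-negative. We write $\mathrm{OPT}$ for the largest possible revenue. Hardness statements refer to deciding whether $\mathrm{OPT}$ reaches a given threshold.

In the **stale model**, $c=0$, $r(2)=\dots=r(d)=\rho\in(0,1)$, and the shelf-life is $d$.

An instance is *integral* if the values and $c$ are integers at most $V$ and every $r(l)$ is a multiple of $1/b$. Its *scale* is $n=\max\{N,bV\}$.

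**Lemma 3.1.** *An integral instance has optimal prices in $\{0,1/b,2/b,\dots,V\}$.*

*Proof.* Take any prices. Lowering a price above $V$ to $V$ loses nothing: no one paid that price, and anyone who switches to it pays $V$. Now record the day chosen by each purchasing buyer. Consider the vectors in $[0,V]^T$ under which every recorded choice has maximal and non-negative utility. They are described by bounds on prices and on differences of two prices, all multiples of $1/b$. This system is totally unimodular, so the sum of the recorded payments is maximized at a vector of multiples of $1/b$. At that vector a buyer may prefer a later day of equal utility, but then she pays at least as much. ∎

The recurrence of [1] can now be run on this grid.

**Proposition 3.2.** *For fixed $d$, an integral instance with shelf-life $d$ can be solved in $O(Tn^d)$ arithmetic operations.*

*Proof.* The revenue from the buyers of day $t$ depends only on $p_{t-d+1},\dots,p_t$. Keep the last $d-1$ prices as the state and try every next price. Given $d$ prices, the values that choose a given day form an interval. So a table of cumulative buyer counts evaluates each transition in constant time. ∎

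In the stale model, revenue has a simple form. Let
$$R_t(\theta)=\theta\cdot\#\{\text{buyers of day $t$ with value at least }\theta\}.$$
Let $g_t$ be the lowest price among the $d-1$ days before $t$, with $g_t=\infty$ on the first day. Put
$$\alpha_t=\min\{p_t,\ g_t/\rho\},\qquad \beta_t=\frac{p_t-\rho\alpha_t}{1-\rho}.$$

**Lemma 3.3.** *In the stale model, the buyers of day $t$ pay $\rho R_t(\alpha_t)+(1-\rho)R_t(\beta_t)$ in total.*

*Proof.* If $p_t\le g_t/\rho$, then $\alpha_t=\beta_t=p_t$. Buyers with $v\ge p_t$ buy fresh and the others pay nothing. Otherwise $\alpha_t=g_t/\rho<p_t<\beta_t=(p_t-g_t)/(1-\rho)$. Every buyer with $v\ge\alpha_t$ pays at least $g_t=\rho\alpha_t$. Those with $v\ge\beta_t$ buy fresh and pay a further $p_t-g_t=(1-\rho)\beta_t$. ∎

## 4 Stale Goods with a $d$-Day Shelf-Life

Let $m=d-1$ and write the days in rows of length $m$. If prices increase over time, then $g_t=p_{t-m}$, so the buyers of day $t$ can test the difference between vertically adjacent prices. They can also test that the minimum $g_t$ is attained on the oldest day, which compares horizontally adjacent prices. These two tests suffice to run programs of the following kind.

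A **register program** has $m\ge2$ registers with contents in $\{0,\dots,X-1\}$, messages $0,\dots,W-1$, and rounds $0,\dots,B-1$. For each round $h$, register $j\in\{0,\dots,m-1\}$ and message $w$, it specifies a set $C_{h,j}(w)$ and an integer shift $\sigma_{h,j}(w)$. Both $C_{h,j}(w)$ and its shifted copy lie in $\{0,\dots,X-1\}$.

A *run* starts from arbitrary contents $x_0,\dots,x_{m-1}$. In round $h$ it picks one message $w$ with $x_j\in C_{h,j}(w)$ for all $j$, and adds $\sigma_{h,j}(w)$ to each $x_j$. The program is *solvable* if some run completes all rounds.

**Theorem 4.1.** *Given a register program and $\rho=a/b\in(0,1)$, let $\Gamma=mW(B+1)\,b\,\rho^{-(B+1)}$. In $X\Gamma^{O(1)}$ arithmetic operations one can construct an integer $\Theta$ and an integral instance of the stale model with*
$$d=m+1,\qquad T=2m(B+1),\qquad n\le X\Gamma^{O(1)},$$
*such that $\mathrm{OPT}\ge\Theta$ if and only if the program is solvable.*

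The linear dependence on $X$ is what will give the sharp exponent.

*Proof.* **Tiles.** Append a round $B$ that allows every message for all contents and has zero shifts. Let $L=2B+1$. For $0\le i\le L$ and $0\le j<m$, day $im+j+1$ is the cell in row $i$ and column $j$.

For each $w$ and each $x\in C_{h,j}(w)$, cell $(2h,j)$ has the *tile* $(x,w)$, and cell $(2h+1,j)$ has the tile $(x+\sigma_{h,j}(w),w)$. A tile $(x,w)$ in cell $(i-1,j)$ *fits* a tile $(x',w')$ in cell $(i,j)$ if either

- $i=2h+1$, $w'=w$ and $x'-x=\sigma_{h,j}(w)$, or
- $i$ is even and $x'=x$.

The *height* of $(x,w)$ is $y=w$ in even rows and $y=W-1-w$ in odd rows. A *tiling* picks one tile per cell so that vertical neighbours fit and heights are non-decreasing along each row.

In a tiling, the messages in rows $2h$ and $2h+1$ form one sequence that is both non-decreasing and non-increasing, so they are all equal. Thus a tiling of rows $0,\dots,2B-1$ gives a complete run. Conversely, a complete run gives a tiling of all rows.

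**Tile prices.** Let $\lambda=a(b-a)$ and $Q=4\lambda mXW^2$. Let $P_0=bQ$, and let $P_i$ be the least multiple of $\lambda$ with
$$\rho P_i\ge P_{i-1}+2Q. \tag{1}$$
By induction, $P_i\le(b+3i)Q\rho^{-i}$. A tile $(x,w)$ of height $y$ in cell $(i,j)$ has price
$$P_i+\lambda\bigl[w+2W\bigl(x+2X(j+my)\bigr)\bigr]\in[P_i,P_i+Q).$$
Let $S_t$ be the set of tile prices of day $t$. For $t>m$, let $\Delta_t$ be the set of differences $p'-p$ between the prices $p\in S_{t-m}$ and $p'\in S_t$ of fitting tiles. We use three facts.

- **(F1)** The sets $S_t$ are pairwise disjoint, and a price determines its tile.
- **(F2)** For two tiles in the same row and in columns $j<j'$, the first is cheaper if and only if its height is at most that of the second.
- **(F3)** If $p\in S_{t-m}$, $p'\in S_t$ and $p'-p\in\Delta_t$, then the two tiles fit.

The first two are read off the digits. For (F3), the difference $p'-p$ determines
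$$(w'-w)+2W\bigl((x'-x)+2Xm(y'-y)\bigr).$$
As $|w'-w|<W$ and $|x'-x|<X$, it determines each of $w'-w$, $x'-x$ and $y'-y$. Also $y'-y=\pm(W-1-w-w')$, with the sign fixed by the row. So $p'-p$ determines $w$, $w'$ and $x'-x$, and fitting depends on nothing else.

**Buyers.** Each day has a set $A_t$ of integer *targets*. In row $0$, let $A_t=S_t$. In row $i\ge1$, let
$$A_t=\{p/\rho:p\in S_{t-m}\}\ \cup\ \{z/(1-\rho):z\in\Delta_t\}.$$
Call the first kind *low* and the second kind *high*. By (1), low targets lie in $[P_{i-1}/\rho,\,P_i)$. High targets exceed $P_i$, because $z>P_i-P_{i-1}-Q>(1-\rho)P_i$. All targets lie between $Q$ and $V:=b(P_L+Q)$.

Let $K=2b^2TV^2$. The buyers of day $t$ have values in $A_t$, with multiplicities chosen so that exactly $\lfloor K/\theta\rfloor$ of them have value at least $\theta$, for each $\theta\in A_t$. Then $R_t\le K$ everywhere, and
$$R_t(\theta)>K-V\ \text{ if }\theta\in A_t,\qquad R_t(\theta)\le K-2bTV\ \text{ if }\operatorname{dist}(\theta,A_t)\ge1/b. \tag{2}$$
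For the second bound, $R_t(\theta)=0$ if no target exceeds $\theta$. Otherwise the next target $\theta'$ gives $R_t(\theta)\le K\theta/\theta'\le K-K/(bV)$.

Set $\Theta=T(K-V)$. We have $V/Q\le\Gamma^{O(1)}$, $V\le X\Gamma^{O(1)}$ and $N\le K/Q\le X\Gamma^{O(1)}$. Each day has at most $XW^2$ fitting pairs, so the bounds on scale and construction time follow.

**From a run to prices.** Charge the prices of a tiling. By (F2) they increase with $t$. In row $0$ we have $g_t/\rho\ge P_0/\rho\ge P_0+Q$, so $\alpha_t=\beta_t=p_t\in A_t$. In row $i\ge1$ we have $g_t=p_{t-m}$ and $g_t/\rho<P_i\le p_t$. So $\alpha_t$ is a low target and $\beta_t$ is a high target. By Lemma 3.3 and (2), the revenue exceeds $\Theta$.

**From prices to a run.** Suppose $\mathrm{OPT}\ge\Theta$, and take optimal prices from Lemma 3.1. Each $\alpha_t$ and $\beta_t$ is a fraction with denominator $a$, $b$ or $b-a$. If one of them is not in $A_t$, it is at distance at least $1/b$ from $A_t$. Its weight in Lemma 3.3 is at least $1/b$, so by (2) the revenue is at most $TK-2TV<\Theta$. Hence $\alpha_t,\beta_t\in A_t$ for all $t$.

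*Step 1: if $t$ is in row $i\le L-1$, then $p_t\ge P_i$.* Indeed, $p_t\ge g_{t+m}\ge\rho\alpha_{t+m}$, and every target of day $t+m$ is at least $P_i/\rho$.

*Step 2: if $t$ is in row $i\le L-1$, then $p_t<P_i+2Q$; and if also $i\ge1$, then $g_t\in S_{t-m}$ and $p_t-g_t\in\Delta_t$.* We use induction on $i$. In row $0$, $p_t=\rho\alpha_t+(1-\rho)\beta_t<P_0+Q$. For $i\ge1$, the induction hypothesis, (1) and Step 1 give
$$g_t\le p_{t-m}<P_{i-1}+2Q\le\rho P_i\le\rho p_t.$$
So $\alpha_t=g_t/\rho<P_i$ is a low target, and $\beta_t=(p_t-g_t)/(1-\rho)>p_t\ge P_i$ is a high target. This gives both memberships. It also gives $p_t<(P_{i-1}+Q)+(P_i+Q-P_{i-1})=P_i+2Q$.

*Step 3: the prices in rows $0,\dots,L-2$ are those of a tiling.* Let $t$ be in row $i\le L-2$. By Step 2, $g_{t+m}=\min\{p_t,\dots,p_{t+m-1}\}$ lies in $S_t$. By Step 1, prices in row $i+1$ are too large to attain this minimum. So $g_{t+m}$ is the lowest price from day $t$ to the end of row $i$.

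By (F1), these suffix minima are distinct for different $t$. Hence each is attained on its own first day, so $p_t=g_{t+m}\in S_t$, and prices increase along the row. By (F2), heights are non-decreasing. For $1\le i\le L-2$ we now have $p_t-p_{t-m}=p_t-g_t\in\Delta_t$, so vertical neighbours fit by (F3).

Since $L-2=2B-1$, the program is solvable. ∎

### 4.1 The Dependence on $d$

A *path decomposition* of a CNF formula is a sequence of sets of variables, called bags. Each variable appears in an interval of bags, and the variables of each clause appear together in some bag. Its *width* is the largest bag size minus one. We write $|\varphi|$ for the size of a formula together with its decomposition.

**Lemma 4.2.** *Given a CNF formula $\varphi$ with bags of size at most $k$, and given $m\ge2$, one can construct an integral instance of the stale model and a threshold that is attainable if and only if $\varphi$ is satisfiable. It has $d=m+1$ and $T\le(m|\varphi|)^{O(1)}$. Its scale and construction time are at most $2^{k/m}(m|\varphi|)^{O(1)}$.*

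*Proof.* Take $m$ registers of $\lceil k/m\rceil$ bits each. Assign a bit to each variable so that variables sharing a bag get different bits; this is greedy colouring of intervals. Process the bags in order.

For each variable entering the bag, add a round with three messages. The first changes nothing. The second requires the variable's bit to be $0$ and sets it to $1$, and the third does the reverse. Both changes are constant shifts of one register.

Then, for each clause contained in the bag and not yet checked, add a round with zero shifts. Message $j$ is allowed exactly when register $j$ holds a true literal of the clause. In all rounds, unused messages are forbidden by empty sets.

Each variable is chosen freely on entry and keeps its value through its interval. So the program is solvable if and only if $\varphi$ is satisfiable. It has $W=\max\{m,3\}$ and $B\le|\varphi|$. Apply Theorem 4.1 with $\rho=1-1/(B+2)$, for which $\rho^{-(B+1)}<e$. ∎

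The class XNLP consists of the parameterized problems solvable nondeterministically in time $f(k)\,\mathrm{poly}(|I|)$ and space $f(k)\log|I|$, on input $I$ with parameter $k$. An XNLP-hard problem is W[$t$]-hard for every $t$ [3]. We use fpt-reductions throughout.

**Theorem 4.3.** *Consider integral instances of the stale model, with $V$ and $b$ in unary.*

1. *With $d$ and $\rho$ in the input, the problem is NP-hard. In particular it has no FPTAS unless P = NP.*
2. *With $\rho$ in the input, it is XNLP-complete with parameter $d$.*
3. *For every fixed rational $\rho\in(0,1)$, it is W[1]-hard with parameter $d$.*

*Proof.* (1) Apply Lemma 4.2 to a 3-CNF formula on $k\ge2$ variables, with a single bag and $m=k$. An FPTAS would solve the resulting instance, since $\mathrm{OPT}$ is a polynomially bounded multiple of $1/b$.

(2) For membership, guess the prices of Lemma 3.1 one at a time, storing the last $d$ of them and the revenue so far.

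For hardness, we use the fact that List Colouring is XNLP-complete when parameterized by the width $k\ge1$ of a given path decomposition of the graph [3]. Encode the colour of each vertex by $q$ Boolean variables, where $q$ is the logarithm of the number of colours, rounded up. Add a clause forbidding each code outside a vertex's list, and a clause for each edge and each colour forbidding both ends to take it. This formula has polynomial size and bags of size at most $(k+1)q$. Apply Lemma 4.2 with $m=k+1$.

(3) We reduce from Multicoloured Clique, which is W[1]-hard [5]. We are given $k\ge2$ classes of $X$ vertices each, and seek a clique with one vertex per class. Register $j$ holds a vertex of class $j$. For each pair of classes there is a round with zero shifts whose messages are pairs of vertices. A message is allowed if it is an edge and agrees with the two registers. Here $m=k$, $W=X^2$ and $B=\binom k2$. For fixed $\rho$ we get $\Gamma\le f(k)X^2$, and Theorem 4.1 applies. ∎

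We now turn to the exponent itself. The **pw-SETH** [8] asserts that there is no $\gamma>0$ for which 3-SAT, given a path decomposition of width $\mathrm{pw}$, can be solved in time $2^{(1-\gamma)\mathrm{pw}}|\varphi|^{O(1)}$.

**Theorem 4.4.** *The following statements are equivalent.*

- *(a) The pw-SETH is false.*
- *(b) For some $d\ge3$ and $\epsilon>0$, integral instances of the stale model with shelf-life $d$, and with $\rho$ in the input, can be solved in time $O(n^{d-1-\epsilon}T^{O(1)})$.*
- *(c) There is $\delta>0$ such that, for every sufficiently large fixed $d$, all integral instances with shelf-life $d$ can be solved in time $O(n^{(1-\delta)d}T^{O(1)})$.*

*Proof.* For (c)⇒(b), take $d$ large enough that $\delta d>1$.

For (b)⇒(a), we may assume $\epsilon\le1$. Apply Lemma 4.2 with $m=d-1$ and $k=\mathrm{pw}+1$. Then $n\le2^{\mathrm{pw}/m}|\varphi|^{O(1)}$ and $T\le|\varphi|^{O(1)}$. Building and solving the instance takes time $2^{(1-\epsilon/m)\mathrm{pw}}|\varphi|^{O(1)}$.

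For (a)⇒(c), we express "the revenue is at least $\Theta$" as a straight-line Boolean program. Its inputs are the integers $bp_t$, each of $\lceil\log_2(n+1)\rceil$ bits. The program processes the days in order. On day $t$ it checks that $bp_t\le bV$. For each buyer of that day it then scans the last $d$ prices, finds her choice, and adds her payment to a counter. Net values are hard-wired constants, and days of negative net value are skipped. Besides the last $d$ prices, the program stores $O(\log(nT))$ bits.

Introduce one variable per gate, with the usual clauses of size at most three. For each gate, form a bag from its output and the bits stored at that moment. This gives a 3-CNF formula of size $(dnT)^{O(1)}$ and width at most
$$d\lceil\log_2(n+1)\rceil+O(\log(nT)),$$
where the hidden constants do not depend on $d$. We find optimal prices by binary search on $\Theta$, followed by fixing the input bits one at a time. If the pw-SETH fails with saving $\gamma$, this takes time $O_d(n^{(1-\gamma)d+C}T^C)$ for a constant $C$ independent of $d$. Take $\delta=\gamma/2$ and $d\ge2C/\gamma$. ∎

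Since $d$ is fixed in (b) and $N\le n$, the pw-SETH also excludes time $O((NT)^{d-1-\epsilon})$ for stale goods. This is within about one, in the exponent of $N$, of the bound that [1] obtains for perishable goods.

## 5 Stale Goods with a Two-Day Shelf-Life

For fixed $d$, the algorithm of [1] is polynomial however large the values are, whereas Proposition 3.2 is only pseudo-polynomial. This difference is unavoidable unless P = NP. The reason is that a stale unit lets the seller add one of two amounts to yesterday's price, so prices can accumulate subset sums.

**Theorem 5.1.** *The stale model with $d=2$ is NP-hard when values are written in binary and $\rho$ is part of the input.*

*Proof.* We reduce from Subset Sum with numbers $w_1,\dots,w_k\in[\omega,2\omega]$ and target $0<\tau\le2k\omega$. This case is NP-hard. Given $k'$ positive integers and a target at most their sum, choose $\Lambda$ larger than that sum. Add $\Lambda$ to each number, include $k'$ further copies of $\Lambda$, and add $k'\Lambda$ to the target.

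**The instance.** Put
$$h=2k(k+1),\quad E=3(k+1),\quad \bar\nu=2(k+1)(E+3),\quad N=2(h+1)\bar\nu,\quad \eta=\tfrac1{4N},\quad\rho=1-\eta.$$
Rescale the numbers and the target so that $\omega=(E+3)/N$. Then $\tau\le1$. For $1\le t\le k$, let
$$G_t=N(k+1-t),\qquad \nu_t=(G_t+h-1)w_t.$$
These satisfy $E+3\le\nu_t$ and $\nu_t+w_t\le\bar\nu$. Let $\nu_{k+1}=E+3$. Define $U_0=0$, and $U_t=\tau+\nu_1+\dots+\nu_t$ for $1\le t\le k+1$. Finally, for $1\le t\le k+2$ let
$$\gamma_t=(1+\eta U_{t-1})/\rho.$$
Since $U_t\le N$, we have $1\le\gamma_t\le2$.

The days are $0,\dots,k+2$. Day $0$ has no buyers, and every other day has $N$. On day $t\in\{1,\dots,k\}$, one buyer has value $\nu_t$ and $h$ buyers have value $\nu_t+w_t$. All remaining buyers of each day $t$ have value $\gamma_t$. The instance has polynomial size, and
$$R_t(\theta)=N\theta\ \text{ for }\theta\le\gamma_t,\qquad R_t(\theta)\le N/2\ \text{ for }\theta>\gamma_t. \tag{3}$$

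Write $p_t=1+\eta x_t$. We have $\gamma_t=1+\eta(U_{t-1}+\gamma_t)$ and $U_t\ge U_{t-1}+E+3$. Therefore
$$x_t\ge U_t-E\ \Longrightarrow\ p_t>\gamma_t\qquad(1\le t\le k+1). \tag{4}$$

**Regular prices.** Call prices *regular* if $x_t\le U_t$ for $0\le t\le k$ and $p_t>\gamma_t$ for $1\le t\le k+1$. For regular prices and $1\le t\le k+1$,
$$\alpha_t=p_{t-1}/\rho\le\gamma_t,\qquad\beta_t=x_t-x_{t-1}>\gamma_t.$$
Put $z_0=x_0$, and $z_t=x_t-x_{t-1}-\nu_t$ for $1\le t\le k$. Regularity gives $z_0\le0$ and $z_0+\dots+z_t\le\tau$ for all $t\le k$. By Lemma 3.3, the buyers of days $1,\dots,k+1$ pay $Z+\eta\Phi$, where
$$Z=N\sum_{t=0}^k\bigl(1+\eta(\nu_1+\dots+\nu_t)\bigr)+\eta\sum_{t=1}^kR_t(\nu_t),$$
$$\Phi=N\sum_{t=0}^k(z_0+\dots+z_t)+\sum_{t=1}^k\bigl(R_t(\nu_t+z_t)-R_t(\nu_t)\bigr). \tag{5}$$
If $z_t\le w_t$ for all $t\ge1$, collecting terms gives
$$\Phi=N(k+1)z_0+\sum_{t=1}^k\phi_t(z_t),\qquad
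\phi_t(z)=\begin{cases}(G_t+h+1)z,&z\le0,\\ z-(G_t+h-1)(w_t-z),&0<z\le w_t.\end{cases} \tag{6}$$
The threshold is $\Theta=Z+\eta\tau+N\gamma_{k+2}$.

**From a subset to prices.** Given a subset of sum $\tau$, set $z_0=0$. Set $z_t=w_t$ on the subset and $z_t=0$ off it. Set $x_{k+1}=U_{k+1}$ and $p_{k+2}=\gamma_{k+2}$. These prices are regular by (4), and $\Phi=\tau$ by (6). The last day yields $N\gamma_{k+2}$, so the revenue is $\Theta$.

**From prices to a subset.** Suppose the revenue is at least $\Theta$. Since $\tau\le1$,
$$Z\ge N\sum_{t=1}^{k+1}(\rho\gamma_t-\eta)\ge N\sum_{t=1}^{k+1}(\gamma_t-3\eta),\qquad\text{so}\qquad\Theta\ge N\sum_{t=1}^{k+2}\gamma_t-\eta NE.$$
By (3), $R_t\le N\gamma_t$ everywhere. Lemma 3.3 therefore gives $\rho\bigl(N\gamma_t-R_t(\alpha_t)\bigr)\le\eta NE$ for $1\le t\le k+2$. As $\eta E<\rho/2$, (3) forces $\alpha_t\le\gamma_t$, and then $\rho\alpha_t\ge\rho\gamma_t-\eta E$. Since $p_{t-1}\ge\rho\alpha_t$, we get $x_{t-1}\ge U_{t-1}-E$.

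By (4), $p_t>\gamma_t\ge\alpha_t$ for $1\le t\le k+1$. So $\alpha_t=p_{t-1}/\rho$ on these days, and $\alpha_t\le\gamma_t$ becomes $x_{t-1}\le U_{t-1}$. The prices are thus regular. The last day yields at most $N\gamma_{k+2}$, so $\Phi\ge\tau$.

Every term of the second sum in (5) is non-positive, because $hw_t\le\nu_t$. If some $z_t>w_t$, its term equals $-(h+1)\nu_t$, and then
$$\Phi\le N(k+1)\tau-(h+1)\nu_t\le hN\omega-(h+1)N\omega<0,$$
a contradiction. So (6) applies. There $\phi_t(z_t)\le z_t$, with equality only for $z_t\in\{0,w_t\}$. Likewise $N(k+1)z_0\le z_0$, with equality only for $z_0=0$. Hence $\tau\le\Phi\le z_0+\dots+z_k\le\tau$, and equality throughout gives a subset of sum $\tau$. ∎

## 6 Finding Near-Optimal Prices under Any Decay

Both reductions depend on very small differences in revenue. The next theorem shows that this cannot be avoided.

**Theorem 6.1.** *For every fixed $\epsilon>0$, prices with revenue at least $(1-4\epsilon)\mathrm{OPT}$ can be found in polynomial time. The decay function, the shelf-life and the linear storage cost are all part of the input.*

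*Proof.* Assume that $\epsilon\le1/4$ is rational, and let $V$ be the largest value. Let $\mathcal G$ consist of the numbers $V(1+\epsilon^2)^{-i}$, $i\ge0$, that are at least $\epsilon V/(2NT)$. Let $\ell$ be the least integer with $(1+\epsilon^2)^{-\ell}\le\epsilon/2$. We replace revenue by a nearly equal objective that can be maximized exactly over $q\in\mathcal G^T$.

**Stacks.** The *parent* of a day is the latest earlier day with a strictly lower price. The *stack* of day $t$ consists of $t$ and its ancestors. Equivalently, it consists of the days $s\le t$ that are strictly cheaper than every day in $(s,t]$. As net values are non-decreasing, a buyer always selects a day in her stack. The days whose stacks contain $s$ form an interval starting at $s$.

Call a day $s$ in a buyer's stack *safe* for her if $u(s)-q_s$ is

- at least $0$,
- at least $u(s')-q_{s'}$ for each of the nearest $\ell-1$ ancestors $s'$ of $s$, and
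- at least $u(s')$ for the $\ell$-th ancestor $s'$, if it exists.

She weakly prefers a safe day to all of its ancestors, so she pays at least its price. Let $\pi$ be the highest price of a safe day, with $\pi=0$ if there is none.

Give each safe day $s$ the *credit* $q_s-q_{s'}$. Here $s'$ is the nearest ancestor that is either safe or the $\ell$-th ancestor, and $q_{s'}$ is read as $0$ if there is no such day. The intervals $(q_{s'},q_s]$ are disjoint, so the buyer's credits sum to at most $\pi$. Now start at the safe day of price $\pi$, and pass from $s$ to $s'$ as long as $s'$ is safe. These credits telescope down to $0$ or to the price of an $\ell$-th ancestor, which is at most $\epsilon\pi$. Hence
$$(1-\epsilon)\pi\le\text{her total credit}\le\text{her payment}. \tag{7}$$

**Some grid vector has large credit.** The constant price $V$ shows that $\mathrm{OPT}\ge V$. Take optimal prices, capped at $V$ as in Lemma 3.1, and raise those below $\epsilon V/(NT)$ to that level. Buyers who paid at least that much keep their choices. So the resulting vector $p$ earns at least $(1-\epsilon)\mathrm{OPT}$. Round each $(1-\epsilon)p_s$ down to a point $q_s\in\mathcal G$. Then
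$$\epsilon p_s\le p_s-q_s\le(\epsilon+\epsilon^2)p_s.$$

Consider a buyer of day $t$ who buys on day $s$ under $p$, with utility $U\ge0$. Among the days up to $t$ whose $q$-price is at most $q_s$, let $s^*$ be the latest with the greatest utility under $q$. Then $s^*$ is in her stack, and
$$u(s^*)-q_{s^*}\ge u(s)-q_s\ge U+\epsilon p_s.$$
Since $u(s^*)-p_{s^*}\le U$, we get $p_{s^*}-q_{s^*}\ge\epsilon p_s$. Hence $p_{s^*}\ge p_s/(1+\epsilon)$, and $q_{s^*}\ge(1-2\epsilon)p_s$.

The day $s^*$ meets the first two conditions for safety by its choice. Its $\ell$-th ancestor $s'$ has $p_{s'}\le2q_{s'}\le\epsilon q_{s^*}\le\epsilon p_s$. So $u(s')\le U+p_{s'}\le U+\epsilon p_s$, which gives the third. By (7), the total credit of $q$ is at least $(1-\epsilon)^2(1-2\epsilon)\mathrm{OPT}\ge(1-4\epsilon)\mathrm{OPT}$.

**Maximizing credit.** The credit that a day gives a buyer depends only on that day, its nearest $2\ell$ ancestors, and their prices. Let $\xi$ be a list of at most $2\ell$ such ancestors with their prices. Define $F(\xi,i,j,\bar q)$ as the largest credit from days $i,\dots,j$, when these days form complete subtrees under the last day of $\xi$ and $q_i\le\bar q$. An empty $\xi$ means that the subtrees have no parent. Then
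$$F(\xi,i,j,\bar q)=\max_{q_i,\,e}\ \bigl\{\mathrm{cr}(\xi,i,q_i,e)+F(\xi',i+1,e,V)+F(\xi,e+1,j,q_i)\bigr\}.$$
Here $e\in[i,j]$, and $q_i\in\mathcal G$ is at most $\bar q$ and above the last price in $\xi$, if any. The term $\mathrm{cr}$ is the credit that day $i$ gives the buyers of days $i,\dots,e$. The list $\xi'$ is $\xi$ extended by $(i,q_i)$ and cut to its last $2\ell$ entries. Empty intervals have value $0$, and an empty maximum is $-\infty$.

The recurrence is correct because the subtree of $i$ consists of $i$ and the following days up to, but excluding, the first one priced at most $q_i$. There are $(T|\mathcal G|)^{O(\ell)}$ states, and $|\mathcal G|=O(\epsilon^{-2}\log(NT/\epsilon))$. So $F(\emptyset,1,T,V)$ and a maximizing vector are found in polynomial time. By (7), that vector earns at least its credit. ∎

## 7 Conclusion and Future Directions

One intermediate level of freshness makes exact pricing hard, even with free storage. With $\rho$ in the input, the problem is NP-hard at $d=2$ for binary values. For bounded integer values its exponent lies between $d-1$ and $d$, unless the pw-SETH fails. For general decay, a PTAS exists and an FPTAS does not, unless P = NP.

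Three questions remain. The first is to close the gap between $d-1$ and $d$. The second concerns a fixed discount such as $\rho=1/2$. There we prove W[1]-hardness, but our NP-hardness results and the sharp exponent use $\rho$ close to $1$, because prices in Theorem 4.1 grow by a factor $1/\rho$ per row. The third is whether the exponent in Theorem 6.1 can be made independent of $\epsilon$.
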